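# Critical Angles for Finding Hypercone Ascent Directions in One Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lexicographic Projection Algorithm (LPA) of Tercan and Prabhu builds an update by sweeping once over $K$ gradients in $\mathbb R^n$, and then checks the result. It is meant to give up only at $\Delta$-Pareto-stationary points. We ask how much memory any sweep needs for this guarantee, when the returned direction need only have a fixed margin $\sigma>0$. For deterministic methods, large $n$, and $K$ between a constant and $e^{cn}$, the answer jumps from $O(n)$ to $\Omega(Kn)$ bits at a critical angle. Without the check, that angle satisfies $\tan\Delta=\sqrt{(1+\sigma)/(1-\sigma)}\,e^{-1/(1+\sigma)}$. If the check may select from a bounded list of candidates and any fixed $\sigma>0$ is acceptable, it satisfies $\sin\Delta=e^{-3/4}/2$, about $13.66^\circ$. Below these angles, randomized methods need $\Omega(K)$ bits. They need $\Omega(Kn)$ bits when $\Delta\le12^\circ$.

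## 1 Introduction

Many reinforcement learning tasks have several objectives of unequal importance. Thresholded lexicographic ordering lets the user rank them and say how much of each is enough. A policy gradient method for such a task faces the same subproblem at every step: it must improve the current objective while protecting those already satisfied.

Tercan and Prabhu [1] address this subproblem with LPA. It starts from the gradient of the current objective and projects it onto a hypercone around each protected gradient in turn. A second loop checks that the result lies in all the hypercones, and returns None if it does not. The first loop carries a single vector, however many objectives there are, and no joint optimization problem is solved.

The analysis of LPA for $K$ objectives assumes that the check fails only when the hypercones have no common direction [1, Appendix G.2]. This is false already for three objectives. One could hope for a repair that uses a better projection rule, keeps a few more vectors, tests several candidates, or accepts a direction in wider cones. In this paper, we find the angles at which such repairs are possible.

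***Our Contributions.*** (1) We prove that below $\Delta_2=\arcsin(e^{-3/4}/2)$, every deterministic sweep followed by a check must carry $\Omega(Kn)$ bits, the order needed to store all the gradients. This holds for every fixed output margin $\sigma>0$, for large $n$, and for up to $e^{cn}$ objectives and candidates. The range includes the angle $\pi/90$ of the optimization benchmark in [1]. (2) We show that this angle is exact. Above it, $O(n)$ bits and a constant number of candidates suffice for some margin $\sigma>0$. (3) For methods that read each gradient only once, we determine the critical angle for every $\sigma$. As a byproduct, one-pass algorithms with subexponential memory cannot approximate the minimum enclosing ball within a factor below $2/\sqrt e$.

## 2 Related Work

Uchibe and Doya [2] project a policy gradient onto halfspaces given by active constraints, and Yu et al. [3] remove conflicts between task gradients by successive projections. Tercan and Prabhu [1] replace halfspaces by hypercones and define $\Delta$-Pareto-stationarity. Désidéri [4] obtains a common descent direction from a quadratic program over all the gradients. Varam and Alhajri [5] use a convex program for prioritized objectives. Our lower bounds show that at small angles, memory of the order used by such joint methods is necessary.

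The closest techniques come from streaming geometry. Agarwal and Sharathkumar [6] approximate the minimum enclosing ball in one pass by covering the stream with a short sequence of growing balls. They also prove that polynomial memory cannot beat the factor $(1+\sqrt2)/2\approx1.207$, by hiding one point among many nearly orthogonal ones. Chan and Pathak [7] show that the same algorithm achieves $1.22$. These are the best bounds known to us. We borrow both the covering and the hiding ideas. What we add is a pair of extremal configurations that make the upper and lower bounds meet, and a treatment of the check.

Dagan, Kur and Shamir [8] show that finding a linear separator in one pass needs memory quadratic in the dimension. Their margin shrinks with the dimension, whereas ours is constant. Our multi-block instances resemble the chained index problem of Cormode, Dark and Konrad [9]. Our algorithm runs all guesses of a mistake-bounded learner in parallel, in the spirit of Ben-David, Pál and Shalev-Shwartz [10].

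## 3 Background

**Hypercones and Stationarity.** The input consists of the gradients of the current and protected objectives, assumed nonzero and normalized to unit vectors $a_1,\dots,a_K\in\mathbb R^n$. A *$\sigma$-direction* is a unit vector $u$ with $\langle u,a_j\rangle\ge\sigma$ for all $j$. For $0<\Delta<\pi/2$, the hypercone around $a_j$ contains the vectors within angle $\pi/2-\Delta$ of it. The input is *$\Delta$-Pareto-stationary*, or just *stationary*, if it has no $(\sin\Delta)$-direction.

Every input occurs in the setting of [1]: take $F_j(\theta)=\langle a_j,\theta\rangle$ with zero thresholds, at $\theta=0$. It also occurs in a one-step lexicographic MDP with actions $\pm1,\dots,\pm n$, softmax logits $\pm\theta_i$ and rewards $\pm a_{j,i}$. There the policy gradients at $\theta=0$ are $a_j/n$.

**Sweeps.** A *sweep with $S$ bits* reads the gradients in a fixed order and holds one of $2^S$ states between reads. The next state is an arbitrary function of the current state, the gradient and its index. Computation is free. We consider two kinds of methods.

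- A *single-sweep method* returns a unit vector or None as a function of the final state.
- A *sweep-and-check method* derives a list of at most $N$ unit vectors from the final state. It then rereads the gradients and returns a listed $\sigma$-direction if there is one, and None otherwise.

An answer is *correct* if it is a $\sigma$-direction, or if it is None and the input is stationary. A deterministic method must always be correct. A randomized method has free random bits and must be correct with probability at least $2/3$ on each input.

LPA, run at finite precision, has the sweep-and-check form with $N=1$ and $\sigma=\sin\Delta$. Its implementation keeps the tuple of gradients, but its first loop passes only one vector from each gradient to the next. That is what $S$ measures.

**Critical Angles.** For $0<\sigma<1$, define
$$\tan\Delta_1(\sigma)=\sqrt{\frac{1+\sigma}{1-\sigma}}\;e^{-1/(1+\sigma)},\qquad \sin\Delta_2=\frac{e^{-3/4}}2 .$$
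The function $\Delta_1$ is continuous and increasing. It tends to $\arctan(1/e)\approx20.20^\circ$ as $\sigma\to0$.

## 4 Lower Bounds for Sweeps

### 4.1 Shortcomings of Successive Projections

**Proposition 4.1.** *For every $\Delta\in(0,\pi/2)$, LPA returns None on some nonstationary input with $K=n=3$.*

To see this, let the current gradient be $a_3=(0,0,1)$ and let the protected gradients be
$$a_1=(\cos\Delta,0,\sin\Delta),\qquad a_2=(0,\cos(\Delta-\kappa),\sin(\Delta-\kappa)),$$
with $\kappa>0$ small. The first projection fixes $a_3$. The second turns it into the direction $(0,\sin\kappa,\cos\kappa)$. Its inner product with $a_1$ is $\sin\Delta\cos\kappa<\sin\Delta$, so the check fails. However, for small $s>0$ the vector $(s,s,1)$ is interior to all three hypercones when $\kappa=0$. It remains so for small $\kappa>0$.

### 4.2 Shortcomings of All Sweeps

The example above can be handled by storing three vectors. The next result shows that at small angles there is essentially no other remedy.

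**Theorem 4.2.** *Fix $\Delta\in(0,\pi/2)$ and $\sigma\in(0,1)$. There are $c>0$, $n_0$ and $K_0$, depending only on $\Delta$ and $\sigma$, such that the following hold for $n\ge n_0$, $K_0\le K\le e^{cn}$ and $N\le e^{cn}$.*

*(a) If $\Delta<\Delta_1(\sigma)$, a single-sweep method needs $S\ge cKn$ if it is deterministic, and $S\ge cK$ if it is randomized.*

*(b) If $\Delta<\Delta_2$, the same bounds hold for sweep-and-check methods.*

*(c) If $\Delta\le12^\circ$, randomized methods of either kind need $S\ge cKn$.*

The proof is in Appendix C. Intuitively, the gradients arrive in blocks. Each block reveals one more coordinate of a hidden frame and conceals one special gradient among many decoys. For (a), the special gradients together rule out every $\sigma$-direction, but the sweep cannot tell whether they were present. For (b), a good direction exists, but it must use a coordinate that no block reveals.

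**Remark 4.3.** The order $Kn$ is optimal when $\sigma<\sin\Delta$. Store each gradient to accuracy $\rho=(\sin\Delta-\sigma)/2$, which takes $O(n)$ bits. Return a $(\sin\Delta-\rho)$-direction of the stored vectors if one exists, and None otherwise.

## 5 Threaded Sweep Approach Above the Critical Angles

In this section, we show that neither critical angle in Theorem 4.2 can be raised.

**Theorem 5.1.** *The following hold for all $K$ and $n$, with constants depending only on $\Delta$ and $\sigma$.*

*(a) If $\Delta>\Delta_1(\sigma)$, there is a deterministic single-sweep method with $S=O(n)$.*

*(b) If $\Delta>\Delta_2$ and $0<\sigma\le(\sin\Delta/\sin\Delta_2-1)/120$, there is a deterministic sweep-and-check method with $S=O(n)$ and $N=O(1)$.*

**Threaded Sweep.** One algorithm serves both parts. Let $T=1/\sin^2\Delta_1(\sigma)$ for (a) and $T=1/\sin^2\Delta_2=4e^{3/2}$ for (b). In both cases $T<18$. Set
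$$\varepsilon=(\sqrt T\sin\Delta-1)/5>0,\qquad \ell=\lceil T/\varepsilon^2\rceil .$$
Round each gradient to a fixed $(\varepsilon/12)$-net of the unit sphere with $e^{O(n)}$ points. Run Algorithm 1 in parallel for every guess $g\in((\varepsilon/\sqrt\ell)\mathbb Z)^\ell$ with $\|g\|^2\le T$.

```
Algorithm 1: Thread(g)
  k ← 0;  y_0 ← 0
  for each rounded gradient a:
      if <y_k, a> < 1 + 2ε:
          if k = ℓ or a ∈ span(e_1,…,e_k): the thread dies
          k ← k + 1
          e_k ← normalized component of a orthogonal to e_1,…,e_{k−1}
          y_k ← y_{k−1} + g_k e_k
          if <y_k, a> < 1 + 2ε: the thread dies
```

A thread guesses the coordinates of a scaled common direction in a basis that it builds along the way. It stores only the rounded gradients that triggered an update, and there are at most $\ell$ of them. Hence all threads together use $O(n)$ bits.

If a thread survives, every rounded gradient lies in one of the caps $\{a:\langle y_i,a\rangle\ge1+2\varepsilon\}$. For (a), these caps alone certify a direction. For (b), the span of some surviving thread contains a direction, and the check finds it. Appendix D gives the details.

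### 5.1 Discussion and Comparison with Other Methods

The angle $\Delta_2$ also matters for methods that, like LPA, propose one candidate. Under the assumptions of Theorem 5.1(b), a random member of the list succeeds with probability bounded below independently of $K$ and $n$. Below $\Delta_2$, Appendix C.4 bounds the worst-case success probability by $O(\sqrt{S/K})+o(1)$.

The limit $\sigma\to1$ improves the lower bound of [6] from $1.207$ to $2/\sqrt e\approx1.213$.

**Corollary 5.2.** *Fix $1\le\rho<2/\sqrt e$. Suppose a one-pass algorithm returns, with probability at least $2/3$, an enclosing ball of radius at most $\rho$ times the optimum. Then it needs $e^{\Omega(n)}$ bits on some streams of $e^{O(n)}$ points in $\mathbb R^n$.*

*Proof.* We have
$$\cos\Delta_1(\sigma)\le\cot\Delta_1(\sigma)=\sqrt{1-\sigma^2}\;\frac{e^{1/(1+\sigma)}}{1+\sigma}.$$
So we can choose $\sigma$ near $1$ and $\Delta<\Delta_1(\sigma)$ with $\rho\cos\Delta\le\sqrt{1-\sigma^2}$.

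If $w$ is a $(\sin\Delta)$-direction, all gradients lie within distance $\cos\Delta$ of $(\sin\Delta)w$. Conversely, if a ball with center $z$ and radius $r<1$ contains a unit vector $a$, then $z\neq0$ and
$$\langle a,z\rangle\ge\tfrac12(1-r^2+\|z\|^2)\ge\|z\|\sqrt{1-r^2}.$$
Returning $z/\|z\|$ when $r\le\sqrt{1-\sigma^2}$, and None otherwise, is therefore a randomized single-sweep method. Apply Theorem 4.2(a) with $K=\lfloor e^{cn}\rfloor$. ∎

## 6 Conclusion

We studied whether a sweep with little memory can give the guarantee intended for LPA. For many objectives and $\Delta<\Delta_2$ it cannot, whatever the projection rule and the fixed positive output margin. Above $\Delta_2$ it can, with a bounded list of candidates and a smaller output margin.

Our algorithms locate the thresholds, and their constants are too large for practical use. We have not settled the behavior exactly at the critical angles, or whether randomized methods need $\Omega(Kn)$ bits all the way up to them. For a deterministic sweep with exactly one checked candidate and small $\sigma$, our results only place the transition between $\Delta_2$ and $\arctan(1/e)$.

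## A Technical Appendix Organization

Appendix B constructs the two extremal configurations. Part (b) of each lemma there is used for the lower bounds in Appendix C. Part (a) is used for the algorithms in Appendix D.

## B Extremal Configurations

We work in $L^2[0,T]$. Let $\chi_t$ be the indicator of $[0,t]$, so that $\langle\chi_s,\chi_t\rangle=\min(s,t)$. In both lemmas, $r_t$ is continuous in $t$, and $\nu$ consists of a positive density and an atom at the right endpoint.

### B.1 Without a Check

**Lemma B.1.** *Let $0<\sigma<1$, $T=1/\sin^2\Delta_1(\sigma)$ and $t_0=2/(1+\sigma)$. There are a unit vector $\varphi$, numbers $\alpha_t>\max(\sigma,1/3)$ and a positive measure $\nu$ on $[t_0,T]$ such that $r_t=\alpha_t\chi_t-\varphi$ satisfies:*

*(a) $\|r_t\|=\alpha_t-\sigma$ for all $t\in[0,T]$;*

*(b) $\langle r_t,\chi_t\rangle=\|r_t\|$ for $t\in[t_0,T]$, and $\|\int r_t\,d\nu\|=\sigma\int\|r_t\|\,d\nu$.*

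*Proof.* Note that $t_0-1=\frac{1-\sigma}{1+\sigma}$ and $T-1=(t_0-1)e^{2/(1+\sigma)}$. Define
$$\alpha_t=\sqrt{\frac{1-\sigma^2}{\max(t,t_0)-1}},\qquad\varphi(t)=\frac{\alpha_t}2 .$$
Then $\alpha_t\ge\alpha_T=(1+\sigma)e^{-1/(1+\sigma)}$. This exceeds $1/3$, and it exceeds $\sigma$ because $e^{-z}>1-z$ for $z>0$. On $[0,t_0]$ we have $\varphi=(1+\sigma)/2$, so
$$\|\varphi\|^2=\frac{1+\sigma}2+\frac{1-\sigma^2}4\cdot\frac2{1+\sigma}=1 .$$

For $t\ge t_0$, integration gives $\langle\varphi,\chi_t\rangle=\sigma+\alpha_t(t-1)$. Hence $\langle r_t,\chi_t\rangle=\alpha_t-\sigma$ and
$$\|r_t\|^2=\alpha_t^2-2\sigma\alpha_t-\alpha_t^2(t-1)+1=(\alpha_t-\sigma)^2 .$$
For $t<t_0$, the function $r_t$ differs from $r_{t_0}$ only by a sign on $(t,t_0]$. This proves (a).

Let $\nu$ have density $1/(4(t-1))$ on $[t_0,T]$ and an atom of mass $1/2$ at $T$. Since $\varphi'(t)=-\alpha_t/(4(t-1))$ for $t>t_0$, we have $\int\alpha_t\chi_t\,d\nu=\varphi$. In particular, $\int\alpha_t\,d\nu=(1+\sigma)/2$. The total mass of $\nu$ is $\frac12+\frac1{2(1+\sigma)}$. Therefore
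$$\int r_t\,d\nu=\frac{\sigma\varphi}{2(1+\sigma)},\qquad\int(\alpha_t-\sigma)\,d\nu=\frac1{2(1+\sigma)} ,$$
which proves (b). ∎

### B.2 With a Check

**Lemma B.2.** *Let $T=4e^{3/2}$.*

*(a) For every $R\in(0,T]$ there is a function $\varphi$, vanishing outside $[0,R]$, with the following property. Each $t\in[0,R]$ admits $\alpha,\beta\ge0$, not both zero, such that*
$$\|\alpha\chi_t+\beta\chi_T-\varphi\|\le\alpha+\beta .$$

*(b) There are $0<t_0<R<T$, a positive measure $\nu$ on $[t_0,R]$ and nonzero vectors $r_t$, $t\in[t_0,R]$, such that $\langle r_t,\chi_t\rangle=\langle r_t,\chi_T\rangle=\|r_t\|$ and $\int r_t\,d\nu$ vanishes on $[0,R]$.*

*Proof.* If $R\le2$, take $\varphi=\chi_R$ and $(\alpha,\beta)=(2,0)$. If $R=T$, take $\varphi=\chi_T$ and $(\alpha,\beta)=(0,1)$. Assume from now on that $2<R<T$.

**Construction.** Parametrize $t\in(1,T)$ by $\xi>0$ through
$$t-1=\frac{(T-1)\xi^2}{1+\xi^2},\qquad T-t=\frac{T-1}{1+\xi^2}.$$
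Let $\xi_1$ correspond to $R$, and let $\xi_0$ be the positive root of $T\xi_0^2=1+2\xi_0\xi_1$. The condition $R>2$ is equivalent to $(T-2)\xi_1^2>1$, so $\xi_0<\xi_1$. Let $t_0$ correspond to $\xi_0$. On $[t_0,R]$ put
$$\alpha=\xi+\frac1\xi,\qquad\beta=\xi_1-\xi,\qquad\gamma=\alpha+\beta,\qquad\varphi(t)=\beta+\frac\alpha2 .$$
On $[0,t_0]$, keep these four quantities at their values at $t_0$. Set $\varphi=0$ beyond $R$, and let $r_t=\alpha\chi_t+\beta\chi_T-\varphi$.

Write $f(t)=\langle\varphi,\chi_t\rangle$. On $[t_0,R]$,
$$f(t)=(T-1)\frac{\xi_1\xi^2+\xi}{1+\xi^2}.$$
Indeed, the derivative of the right side with respect to $t$ is $(2\xi_1\xi+1-\xi^2)/(2\xi)=\varphi(t)$. The two sides agree at $t_0$, because the equation for $\xi_0$ gives $\varphi(t_0)=(T-1)\xi_0/2$ and $t_0=2(1+\xi_0\xi_1)/(1+\xi_0^2)$.

Put $W=(T-1)(1+\xi_1^2)$. It follows that on $[t_0,R]$,
$$f(t)=\gamma(t-1),\qquad f(R)-f(t)=\beta(T-t),\qquad\gamma^2(t-1)+\beta^2(T-t)=W .$$
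The function $\alpha\chi_t+\beta\chi_T$ equals $\gamma$ on $[0,t]$ and $\beta$ on $(t,T]$. So for $t\in[t_0,R]$,
$$\langle r_t,\chi_t\rangle=\langle r_t,\chi_T\rangle=\gamma,\qquad\langle\alpha\chi_t+\beta\chi_T,\varphi\rangle=W,\qquad\|r_t\|^2=\gamma^2+\|\varphi\|^2-W.\tag{1}$$
For $t<t_0$, the function $r_t$ again differs from $r_{t_0}$ only by a sign on $(t,t_0]$. Part (a) thus reduces to $\|\varphi\|^2\le W$.

**The norm of $\varphi$.** Let $p=\xi_0\xi_1$ and $\Lambda=\ln(\xi_1/\xi_0)$. Let $\nu$ be the measure $d\xi/(2\xi)$ on $[\xi_0,\xi_1]$ plus an atom at $\xi_1$ of possibly negative mass
$$\nu_1=\frac12-\frac{\xi_1^2\Lambda-\xi_1^2+p}{2(1+\xi_1^2)} .$$
Since $d\varphi/d\xi=-\alpha/(2\xi)$, we have $\int\alpha\chi_t\,\frac{d\xi}{2\xi}=\varphi-\varphi(R)\chi_R$. The mass $\nu_1$ is chosen so that
$$\int\beta\,\frac{d\xi}{2\xi}+\nu_1\Big(\xi_1+\frac1{\xi_1}\Big)=\frac12\Big(\xi_1+\frac1{\xi_1}\Big)=\varphi(R).$$
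Therefore
$$\int(\alpha\chi_t+\beta\chi_T)\,d\nu=\varphi\quad\text{on }[0,R].\tag{2}$$
Taking the inner product with $\varphi$ and using (1) gives
$$\frac{\|\varphi\|^2}W=\frac\Lambda2+\nu_1=1+\frac{\Lambda-1-p}{2(1+\xi_1^2)} .$$

Now $e^\Lambda=p/\xi_0^2=Tp/(1+2p)$. So $\Lambda\le1+p$ is equivalent to
$$T\le(2+1/p)\,e^{1+p}.$$
The right side has derivative $e^{1+p}(2p-1)(p+1)/p^2$. Its minimum over $p>0$ is $4e^{3/2}=T$, attained at $p=1/2$. This proves (a).

For (b), choose $R$ so that $\xi_1=e^{3/4}/\sqrt2$. Then $\xi_0=e^{-3/4}/\sqrt2$, $p=1/2$, $\Lambda=3/2$ and $\nu_1=1/4$. Thus $\nu$ is a probability measure and $\|\varphi\|^2=W$. Equations (1) and (2) give (b). ∎

## C Proof of Theorem 4.2

### C.1 Finite Templates

Let $d=m+1$, and let $P_i$ be the projection onto the first $i$ coordinates of $\mathbb R^d$. A *template* consists of unit vectors $\omega,b_1,\dots,b_m\in\mathbb R^d$ and a convex combination $\bar b=\sum_i\lambda_ib_i$, such that
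$$\langle P_i\omega,b_i\rangle>\sin\Delta\quad\text{for all }i.$$
It has *type I* if $\|\bar b\|<\sigma$. It has *type II* if $P_m\bar b=0$ and $\langle\omega,b_i\rangle>\sin\Delta$ for all $i$.

**Lemma C.1.** *A type I template exists if $\Delta<\Delta_1(\sigma)$. A type II template exists if $\Delta<\Delta_2$.*

*Proof.* For type I, choose $\sigma'\in(0,\sigma)$ with $\Delta<\Delta_1(\sigma')$, apply Lemma B.1 to $\sigma'$, and put $R=T$. For type II, apply Lemma B.2(b). In both cases $1/\sqrt T>\sin\Delta$.

Let $h=(R-t_0)/m$ and $s_i=t_0+ih$. Partition $[0,T]$ into $J_1=[0,s_1]$, the intervals $J_i=(s_{i-1},s_i]$ for $2\le i\le m$, and $J_d=(R,T]$. Identify the step functions on this partition with vectors in $\mathbb R^d$, using normalized indicators as the basis. If $R=T$, the last coordinate is zero. Let $\Pi$ be the orthogonal projection onto the step functions, and set
$$\omega=\frac{\chi_T}{\sqrt T},\qquad c_i=\Pi\int_{J_i}r_t\,d\nu,\qquad\mu_i=\int_{J_i}\|r_t\|\,d\nu>0 .$$

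We have $\|c_i\|\le\mu_i$. Since $\|\chi_{s_i}-\chi_t\|\le\sqrt h$ for $t\in J_i\cap[t_0,R]$, we also have $\langle\chi_{s_i},c_i\rangle\ge(1-\sqrt h)\mu_i$. Take $m$ large, $b_i=c_i/\|c_i\|$, and $\lambda_i$ proportional to $\|c_i\|$. Then
$$\langle P_i\omega,b_i\rangle\ge(1-\sqrt h)/\sqrt T>\sin\Delta .$$

For type II, $\langle\chi_T,c_i\rangle=\mu_i$ and $\sum_ic_i$ vanishes on $[0,R]$. These give the two remaining conditions.

For type I, $r_t$ is uniformly continuous in $t$ and its norm is bounded below. Moreover, $\Pi r_{s_i}-r_{s_i}=\varphi-\Pi\varphi\to0$ as $m\to\infty$, because $\varphi$ is continuous on $[0,T]$ and constant on $[0,t_0]$. Hence $\|c_i\|/\mu_i\to1$ uniformly in $i$. For large $m$,
$$\|\bar b\|\le\sigma'\,\frac{\sum_i\mu_i}{\sum_i\|c_i\|}<\sigma .\qquad∎$$

### C.2 The Hard Inputs

Fix a template, of type I for single-sweep methods and of type II for sweep-and-check methods. Let $K\ge m$ and $M=\lfloor K/m\rfloor$. Repeating the last gradient changes no margin, and the repetitions can be absorbed into the last state update. So we may assume $K=mM$, at the cost of a factor $2$ in $c$.

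Let $Q=\{\pm n^{-1/2}\}^n$, and let $X=[x_1,\dots,x_d]$ be a matrix with columns in $Q$. The input has $m$ blocks of $M$ gradients. Block $i$ is specified by the *head* $x_1,\dots,x_i$ and by $M$ *tails* $Y\in Q^{d-i}$. A tail gives the gradient obtained by normalizing
$$G=[x_1,\dots,x_i,Y]\,b_i ,$$
or a fixed unit vector if $G=0$. Write $X_{>i}=[x_{i+1},\dots,x_d]$.

Call two vectors *$\eta$-orthogonal* if their inner product has absolute value at most $\eta$. We use three terms.

- A block is *spread* if all the columns of its head and tails are pairwise $\eta$-orthogonal.
- A tail is a *decoy* if its columns are $2\eta$-orthogonal to all columns of $X$.
- A tail is a *copy* if each of its columns is within distance $\eta$ of the corresponding column of $X_{>i}$.

**Lemma C.2.** *There is $\eta>0$, depending only on the template, $\Delta$ and $\sigma$, with the following property. Suppose that the columns of $X$ are pairwise $\eta$-orthogonal and that all blocks are spread.*

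*(i) If all tails are decoys, the input is not stationary. For type II, this also holds if each tail is a decoy or a copy.*

*(ii) Suppose each block contains a copy. For type I there is no $\sigma$-direction. For type II, every $\sigma$-direction $u$ satisfies $|\langle u,x_d\rangle|\ge\sigma/2$.*

*Proof.* A $d\times d$ matrix with entries bounded by $\eta$ has operator norm at most $d\eta$. So $\|X\omega\|^2$ and each $\|G\|^2$ lie within $d\eta$ of $1$.

The matrix $X^\top[x_1,\dots,x_i,Y]$ is entrywise within $2\eta$ of $P_i$ for a decoy, and of the identity for a copy. Hence $\langle X\omega,G\rangle$ is within $2d\eta$ of $\langle P_i\omega,b_i\rangle$ or of $\langle\omega,b_i\rangle$, respectively. The template inequalities are strict, so for small $\eta$ the vector $X\omega/\|X\omega\|$ is a $(\sin\Delta)$-direction. This proves (i).

The normalized gradient of a copy is within $2d\eta$ of $Xb_i$. Averaging over one copy per block with weights $\lambda_i$ shows that every $\sigma$-direction $u$ satisfies
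$$\sigma\le\langle u,X\bar b\rangle+2d\eta .$$
For type I, the right side is at most $\|\bar b\|+3d\eta$, which is less than $\sigma$ for small $\eta$. For type II, $X\bar b$ is $x_d$ times a number in $[-1,1]$, and we take $2d\eta\le\sigma/2$. ∎

We use two standard inequalities. For a unit vector $u$ and uniform $x\in Q$, Hoeffding's inequality gives
$$\Pr(|\langle u,x\rangle|\ge r)\le2e^{-r^2n/2}.\tag{3}$$
For a nonempty set $A\subseteq\{\pm1\}^L$, uniform $Z$ and Hamming distance $d_H$, we have [11, Section 2.1]
$$\Pr(d_H(Z,A)\ge r)\le e^{-r^2/L}/\Pr(A).\tag{4}$$

Below, $c$ is sufficiently small, and $o(1)$ is taken as $n\to\infty$, uniformly over $K,N\le e^{cn}$.

In the *clean* distribution, $X$ and all tails are independent and uniform. By (3), all their columns are pairwise $\eta$-orthogonal with probability $1-o(1)$. In that case the input is not stationary, by Lemma C.2(i).

No head contains $x_d$, so the list of a sweep-and-check method is independent of $x_d$. Let $E$ be the event that some listed $u$ has $|\langle u,x_d\rangle|\ge\sigma/2$. By (3),
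$$\Pr\nolimits_{\rm clean}(E)\le2Ne^{-\sigma^2n/8}=o(1).\tag{5}$$

### C.3 Deterministic Methods

Suppose $S<cKn$, and run the method on a clean input. Fix a block $i$. Condition on its head and on the state before it. The tails of block $i$ and $X_{>i}$ remain independent and uniform.

Partition the spread blocks into at most $2^S$ classes, according to the state they produce. With probability at most $1/(10m)$, the actual block falls in a class of measure less than $2^{-S}/(10m)$.

Suppose it falls in one of the other classes. That class is contained in the product of its $M$ projections onto single tails. So one projection $A\subseteq Q^{d-i}$ has measure at least $2^{-S/M}/(10m)$. The set $A$ is independent of $X_{>i}$. By (4), some tail in $A$ is within Hamming distance $\eta^2n/4$ of $X_{>i}$, except with probability at most
$$10m\,2^{S/M}e^{-\eta^4n/(16d)}=o(1).$$

Such a tail is a copy. Thus some spread block contains a copy and causes the same state transition as the actual block. Its other tails are decoys, because their columns are $\eta$-orthogonal to the head and to the copy.

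By a union bound, with probability at least $9/10-o(1)$ the following all hold:

- all columns of $X$ and of the clean tails are pairwise $\eta$-orthogonal;
- every block has a replacement as above;
- in the sweep-and-check case, $E$ does not occur.

Fix such an outcome and replace all $m$ blocks. The final state does not change.

A single-sweep method must return a vector on the clean input, which is not stationary. It returns the same vector on the replaced input, which has no $\sigma$-direction by Lemma C.2(ii). This is an error.

For a sweep-and-check method, the replaced input is not stationary by Lemma C.2(i). Since $E$ does not occur, Lemma C.2(ii) shows that every candidate is rejected. The method returns None, which is again an error. This proves the deterministic bounds in (a) and (b).

### C.4 Randomized Methods

The *planted* distribution is obtained from the clean one by overwriting, in each block $i$, one uniformly chosen tail with $X_{>i}$. By (3), with probability $1-o(1)$ the hypotheses of Lemma C.2 hold and each block consists of one copy and $M-1$ decoys.

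Fix the random bits of the method. We claim that the laws of the pair ($X$, final state) under the two distributions are within total variation distance $m\sqrt{S/M}$.

Consider the hybrid in which blocks $1,\dots,i$ are clean and the rest are planted, and compare it with hybrid $i-1$. Condition on the head of block $i$ and on the state before it. These have the same law in both hybrids, and $X_{>i}$ is still uniform. Let $Y_1,\dots,Y_M$ be independent uniform tails, and let $s$ be the state they produce.

If block $i$ is planted at position $j$, then $X_{>i}$ and the next state have the joint law of $(Y_j,s)$. If the block is clean, they have the product of the two marginal laws. By independence of the tails, the mutual informations satisfy
$$\sum_jI(Y_j;s)\le H(s)\le S\ln2 .$$
Pinsker's inequality and concavity bound the distance, averaged over $j$, by $\sqrt{S/M}$. In both hybrids, the rest of the run is generated from $X$ and the state by the same rule, so the distance cannot grow. Summing over $i$ proves the claim.

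A single-sweep method returns None with probability at most $1/3+o(1)$ on clean inputs. By Lemma C.2(ii), it does so with probability at least $2/3-o(1)$ on planted inputs.

Up to probability $o(1)$, a sweep-and-check method is correct on a planted input only if $E$ occurs. By (5) and the claim, its success probability is at most $m\sqrt{S/M}+o(1)$.

In both cases $m\sqrt{S/M}\ge1/4$ for large $n$, so $S\ge K/(16m^3)$. This completes (a) and (b).

### C.5 Angles up to Twelve Degrees

Adding a check to a single-sweep method preserves correctness, so it suffices to treat sweep-and-check methods. Take $m=2$ and
$$b_1=\tfrac1{25}(12,-16,15),\qquad b_2=\tfrac15(-3,4,0),\qquad v=\left(\tfrac{25}{12},\tfrac{45}{16},3\right).$$
Then $5b_1+4b_2=(0,0,3)$, and $\langle P_iv,b_i\rangle=\langle v,b_i\rangle=1$ for $i=1,2$. Also $1/\|v\|>1/\sqrt{22}>\sin12^\circ$. So $\omega=v/\|v\|$ gives a type II template.

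Generate a planted input by drawing $x_1$, the first-block tails $(y_j,h_j)$ and a position $J$ uniformly, and setting $(x_2,x_3)=(y_J,h_J)$. The gradients of the second block depend only on $x_1$ and $y_J$, because the last coordinate of $b_2$ is zero.

Fix $x_1$, all the $y_j$ and the random bits. The list is then a function of $J$ and of the state $s$ after the first block. Let $H_{s,j}$ be the set of $h\in Q$ such that $|\langle u,h\rangle|\ge\sigma/2$ for some $u$ in the list for $(s,j)$. By (3), its measure is at most $q=2Ne^{-\sigma^2n/8}$.

The probability that some state $s$ has $h_j\in H_{s,j}$ for at least $M/2$ indices $j$ is at most $2^S2^Mq^{M/2}$. This is $o(1)$ if $S<cKn$. Since $J$ is independent of the $h_j$, the event $E$ has probability at most $1/2+o(1)$. By Lemma C.2, the method succeeds with probability at most $1/2+o(1)<2/3$. This proves (c). ∎

## D Proof of Theorem 5.1

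In this section, $a$ denotes a rounded gradient.

### D.1 A Surviving Thread

Suppose $w$ is a $(\sin\Delta)$-direction, and let $v=\sqrt T\,w$. Every rounded gradient satisfies
$$\langle v,a\rangle\ge1+5\varepsilon-\sqrt T\varepsilon/12\ge1+4\varepsilon .$$

Choose $g_i$ by rounding $\langle v,e_i\rangle$ toward zero to a multiple of $\varepsilon/\sqrt\ell$, and set unused entries to zero. This is well defined, because $e_i$ depends only on the input and on $g_1,\dots,g_{i-1}$. Bessel's inequality gives $\|g\|^2\le T$. Let $z_i$ be the projection of $v$ onto the span of $e_1,\dots,e_i$. Then $\|y_i-z_i\|\le\varepsilon$.

We check that this thread survives. If $\langle y_k,a\rangle<1+2\varepsilon$, then $\langle v-z_k,a\rangle>\varepsilon$. So $a$ lies outside the current span, and its normalized residual $e_{k+1}$ satisfies $\langle v,e_{k+1}\rangle>\varepsilon$. The same bound held at each earlier update. Hence $(k+1)\varepsilon^2<T$, and so $k<\ell$. After the update,
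$$\langle y_{k+1},a\rangle\ge\langle z_{k+1},a\rangle-\varepsilon=\langle v,a\rangle-\varepsilon\ge1+3\varepsilon .$$

### D.2 Without a Check

If no thread survives, return None. This is correct by D.1.

Otherwise take any surviving thread, and put $t_i=\|y_i\|^2\le T$. The families $(\chi_{t_i})$ and $(y_i)$ have the same Gram matrix. Projecting onto the span of the first family and then applying the resulting isometry gives a linear contraction $\Phi:L^2[0,T]\to\mathbb R^n$ with $\Phi\chi_{t_i}=y_i$.

Let $u=\Phi\varphi$, with $\varphi$ from Lemma B.1. This vector is determined by the state, and $\|u\|\le1$. Each $a$ has an index $i$ with $\langle y_i,a\rangle\ge1+\varepsilon$. With $t=t_i$, Lemma B.1(a) gives
$$\langle u,a\rangle=\alpha_t\langle y_i,a\rangle-\langle\Phi r_t,a\rangle\ge\alpha_t(1+\varepsilon)-(\alpha_t-\sigma)\ge\sigma+\varepsilon/3 .$$
Undoing the rounding costs at most $\varepsilon/12$. So $u/\|u\|$ is a $\sigma$-direction, which proves (a).

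### D.3 With a Check

For each surviving thread, list an $(\varepsilon/24)$-net of the unit sphere of the span of $e_1,\dots,e_k$. The number of threads and the dimensions of these spans are bounded in terms of $\Delta$, so $N=O(1)$.

On a stationary input, any outcome of the check is correct. Otherwise, consider the thread from D.1. Put $t_i=\|z_i\|^2$ and $R=t_k$. The families $(\chi_{t_1},\dots,\chi_{t_k},\chi_T)$ and $(z_1,\dots,z_k,v)$ have the same Gram matrix. Define the contraction $\Phi$ from them as before, and let $u=\Phi\varphi$, with $\varphi$ from Lemma B.2(a).

The vector $\chi_T-\chi_R$ is orthogonal to $\varphi$ and to every $\chi_{t_i}$. So $u$ lies in the span of the $z_i$, and hence in the span of the thread.

Each $a$ has an index $i$ with $\langle z_i,a\rangle\ge1+\varepsilon$, and also $\langle v,a\rangle\ge1+\varepsilon$. Take $\alpha,\beta$ from Lemma B.2(a) for $t=t_i$. Then $\|\alpha z_i+\beta v-u\|\le\alpha+\beta$, so
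$$\langle u,a\rangle\ge\varepsilon(\alpha+\beta)>0,\qquad\|u\|\le(1+\sqrt T)(\alpha+\beta)\le6(\alpha+\beta).$$
Thus $u/\|u\|$ has margin at least $\varepsilon/6$ on the rounded gradients. On the true gradients, the nearest listed vector has margin at least
$$\frac\varepsilon6-\frac\varepsilon{12}-\frac\varepsilon{24}=\frac\varepsilon{24}=\frac{\sin\Delta/\sin\Delta_2-1}{120}\ge\sigma .$$
The check therefore finds a $\sigma$-direction, which proves (b). ∎
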